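# Optimal Voting Among Correlated Alternatives: A Tight Guarantee for Balanced Spatial Electorates

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters are independent and alternatives are interchangeable, a positional scoring rule tuned to the utility distribution maximizes expected utilitarian welfare. Spatial preferences break this symmetry. We study *balanced* spatial electorates, in which utility differences are symmetric about zero but the alternatives are correlated in an unknown way. We measure a rule by the fraction it captures of an oracle's gain over a random winner.

We give one randomized rule that uses only rankings. For every centered Gaussian distribution on $m$ alternatives and all $n\ge C(\varepsilon)\log^5m$ voters, it captures a fraction $\sqrt{2/\pi}-\varepsilon$ of the utilitarian gain. The constant is best possible, even for rules that know the distribution. In contrast, the best such guarantee of a fixed score vector tends to zero as $m$ grows.

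The same rule attains the optimal worst-case constant for every spherically symmetric voter distribution with finite variance, and an absolute constant for all balanced log-concave electorates. For Euclidean preferences on a sphere and each finite power mean, its guarantee in large elections approaches $\sqrt{2/\pi}$ as the dimension grows.

## 1 Introduction

A ranking hides how much a voter cares about each comparison. The average-case approach to voting fills in this information from a prior. Boutilier et al. [4] show that, for independent voters and a neutral prior, the best rule for utilitarian welfare is a positional scoring rule (PSR). Armstrong and Mattei [3] extend this asymptotically to power mean welfare.

Neutrality says that no two alternatives resemble each other more than any other two. This fails as soon as alternatives have positions in an issue space. Armstrong and Mattei find experimentally that their score vectors stop being optimal on Euclidean preferences, and they ask which rule should be used there. The designer of such a rule typically knows neither the positions of the alternatives nor the dimension of the space.

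We answer this question in the worst case over the geometry. We concentrate on close elections, where no alternative is better on average in the underlying population. This is also the regime of the neutral theory. Our measure is the *normalized gain* used in [3], which is $0$ for a random winner and $1$ for an oracle that sees all utilities.

*Contribution.* We introduce the **triangulation rule**. It estimates distances between alternatives from how often one is ranked between two others. It then chooses a winner that is best against the least favourable utilities compatible with the ballots and these distances.

With two alternatives and centered Gaussian utilities, majority rule has limiting normalized gain $\sqrt{2/\pi}\approx0.80$. We show that this is the worst case for the triangulation rule. Adding any number of arbitrarily correlated alternatives does not lower the guarantee, and a number of voters polylogarithmic in $m$ suffices. No fixed scoring rule retains any positive constant as $m$ grows. Table 1 summarizes the results.

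| Electorate | Welfare | Triangulation rule | Worst-case upper bound, $n\to\infty$ |
|---|---|---|---|
| Centered Gaussian, any covariance | Utilitarian | $\sqrt{2/\pi}-\varepsilon$ | $\sqrt{2/\pi}$ for all rules; $o_m(1)$ for PSRs |
| Spherical with voter law $\nu$ | Utilitarian | $\rho_\nu-\varepsilon$ | $\rho_\nu$ for all rules |
| Balanced log-concave | Utilitarian | $1/1100$ | $o_m(1)$ for PSRs |
| Euclidean sphere in $\mathbb R^\ell$, $\ell>3-4p$ | Power mean $p$ | $\gamma(p,\ell)>0$, tending to $\sqrt{2/\pi}$ in $\ell$ | |

*Table 1: Normalized gain in the worst case over the positions of the alternatives. The first three guarantees hold for $n\ge C\log^5m$, and the last holds as $n\to\infty$.*

## 2 Related Work

*Average Case Analysis.* Normalized gain goes back to Weber [22], and Merrill [15] estimates it by simulation in spatial models. The optimal rules of [2, 3, 4] assume a neutral prior. Gonczarowski et al. [11] design distribution-independent rules, and Caragiannis and Fehrs [6] bound average distortion, both for i.i.d. utilities. Pivato [16] gives conditions under which suitable scoring rules are asymptotically utilitarian. Cheng et al. [8] bound expected metric distortion for candidates drawn from the electorate. For a fixed balanced distribution, all rules have the same limiting welfare, so a constant welfare ratio says nothing about normalized gain. We know of no earlier bound on normalized gain that is uniform over all correlation structures.

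*Geometry from Rankings.* Cherapanamjeri et al. [9] show that three-way comparisons identify the covariance of a Gaussian utility model, while pairwise comparisons do not. Our distance estimates rest on the same observation about triples. Ge et al. [10] estimate moments of a voter distribution when candidate embeddings are known and comparisons can be chosen freely. Gaussian width and the factor $\sqrt{2/\pi}$ also appear in one-bit sensing with known measurements [17].

*Robust Rules.* Optimizing against the least favourable scores consistent with an order is an idea of Abelson and Tukey [1]. Viappiani [21] applies minimax regret to an uncertain score vector. In our rule every voter has a separate unknown vector, and the vectors are tied together by the estimated geometry. Our negative result exploits the sensitivity of scoring rules to clones [20].

## 3 Model

There is a set $A=\{a_1,\dots,a_m\}$ of $m\ge2$ alternatives. Each of $n$ voters independently draws a utility vector $u_i$ from a distribution $D$ on $\mathbb R^A$ with finite means and almost surely no ties. Voter $i$ reports the induced ranking $\sigma_i$. A rule maps the rankings to a possibly random winner.

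### 3.1 Social Welfare

The power mean welfare of $a$ is $(\frac1n\sum_iu_i(a)^p)^{1/p}$, with the geometric mean at $p=0$. Utilities must be positive when $p\ne1$. Let $\mathrm{ESW}_p(f)$ be the expected welfare of the winner of $f$. Let $f_{\mathbf 1}$ choose uniformly at random, and let the oracle $f^*$ choose an alternative of highest realized welfare. The *gain* and the *normalized gain* are
$$\Gamma_p(f)=\mathrm{ESW}_p(f)-\mathrm{ESW}_p(f_{\mathbf 1}),\qquad G_p(f)=\frac{\Gamma_p(f)}{\Gamma_p(f^*)} .$$
We omit the subscript when $p=1$.

The distribution $D$ may itself be random, as when alternatives are placed at random. Voters are then correlated. Both gains are linear in the law of $D$, so a bound on $G$ that holds at a given $n$ throughout a class also holds for every mixture over that class.

### 3.2 Spatial Electorates

Write $\Delta_{ab}=u(a)-u(b)$, and let $\beta(c;a,b)$ be the probability that a voter ranks $c$ between $a$ and $b$. Given distinct points $x_a$ in a Euclidean space, put $d(a,b)=\|x_a-x_b\|$. Let $\theta(c;a,b)\in[0,\pi]$ be the angle at $x_c$ in the triangle $x_ax_bx_c$.

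We call $D$ **$(\rho,\kappa)$-spatial** if the following hold for some choice of points.

- **A1 (Balance).** The vector $(\Delta_{ab})_{a,b}$ has the same law as its negative.
- **A2 (Gaps).** For all $a\ne b$, we have $\rho\,d(a,b)\le\mathbb E|\Delta_{ab}|$ and $\mathbb E\Delta_{ab}^2\le d(a,b)^2$.
- **A3 (Angles).** For each triple there are $\kappa_1,\kappa_2\ge1$ with $\kappa_1\kappa_2\le\kappa$ such that, at each of its three vertices,
$$\theta/\kappa_2\le\pi\beta\le\kappa_1\theta,\qquad(\pi-\theta)/\kappa_2\le\pi(1-\beta)\le\kappa_1(\pi-\theta).$$

For $S\subseteq A$, the *Gaussian width* is $w(S)=\mathbb E\max_{a\in S}\langle g,x_a\rangle$, where $g$ is a standard Gaussian vector. We write $w=w(A)$.

Two families are of particular interest.

An electorate is **spherical** if $\Delta_{ab}=\langle v,x_a-x_b\rangle$, where the law $\nu$ of the voter's position $v$ is invariant under orthogonal maps and has no atom at $0$. We normalize the first coordinate $v^{(1)}$ to have variance $1$, and set $\rho_\nu=\mathbb E|v^{(1)}|$. Every centered Gaussian $D$ is spherical, with $\rho_\nu=\sqrt{2/\pi}$. Quadratic loss also gives a spherical electorate when the alternatives are equidistant from the center of such a voter distribution.

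An electorate is **symmetric log-concave** if $(\Delta_{ab})_{a,b}$ is log-concave and symmetric about its mean. It is *balanced* if this mean is zero. Linear or quadratic utilities with voters uniform on a cube are symmetric log-concave.

## 4 The Triangulation Rule

Set $\xi_i=1$ if voter $i$ ranks $a_1$ above $a_2$, and $\xi_i=-1$ otherwise. Let $\sigma_i^\circ$ be $\sigma_i$ in the first case and its reverse in the second. The first two steps of the rule $f^\triangle$ use only the oriented ballots $\sigma^\circ$.

**Step 1: Estimate distances.** Let $\hat\beta(c;a,b)$ be the fraction of ballots ranking $c$ between $a$ and $b$, and let $\tau=n^{-1/3}$. Imitating the law of sines, define
$$r(\{a,b\},\{a,c\})=\frac{\big(\sin(\pi\hat\beta(c;a,b))-\tau\big)_+}{\sin(\pi\hat\beta(b;a,c))+\tau}$$
for distinct $a,b,c$. Put $r(e,e)=1$, and $r(e,e')=0$ for disjoint pairs. Choose a base pair $e_0=\{a_0,b_0\}$ maximizing $\min_{c\notin e_0}\hat\beta(c;a_0,b_0)$. For every pair $e$, set
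$$\hat d(e)=\max_{e'}\ r(e,e')\,r(e',e_0).$$

**Step 2: Solve a game.** Let $K$ be the set of arrays $s=(s_i(a))$ such that each $s_i$ is nonincreasing along $\sigma_i^\circ$ and
$$\frac1n\sum_i|s_i(a)-s_i(b)|\ge\hat d(a,b)\quad\text{for all }a\ne b .$$
The ballots fix the sign of every difference, so $K$ is a nonempty polyhedron. For a family $q=(q_\zeta)$ of lotteries over $A$, indexed by sign vectors $\zeta\in\{\pm1\}^n$, let
$$H(q,s)=\mathbb E_\zeta\sum_aq_\zeta(a)\frac1{\sqrt n}\sum_i\zeta_is_i(a),$$
where $\zeta$ is uniform. Choose $q$ to maximize $\inf_{s\in K}H(q,s)$.

**Step 3: Elect.** Draw the winner from $q_\xi$.

By linear programming duality, the value of the game is
$$\min_{s\in K}R(s),\qquad\text{where}\quad R(s)=\mathbb E_\zeta\max_a\frac1{\sqrt n}\sum_i\zeta_is_i(a)\ge0. \tag{1}$$
If $s^*$ is a minimizer, the winner always maximizes $\sum_i\xi_is^*_i(a)$. The rule therefore adds up scores, but the spacing of each voter's scores depends on which alternatives occupy the positions. Relabelling voters and alternatives at random beforehand makes the rule anonymous and neutral without affecting our bounds.

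### 4.1 The Welfare Guarantee

**Theorem 1.** *For every $\rho\in(0,1]$, $\kappa\ge1$ and $\varepsilon>0$ there is a constant $C$ such that, for all $m\ge2$, all $n\ge C\log^5m$ and every $(\rho,\kappa)$-spatial $D$,*
$$\Gamma(f^\triangle)\ge(1-\varepsilon)\,\frac{\rho}{\kappa^4}\,\frac{w}{\sqrt n}.$$
*Under A1 alone, $\Gamma(f^\triangle)\ge0$ for every $n$.*

The proof shows that a suitable multiple of the true utilities lies in $K$, so the value (1) bounds the true gain from below. Triangulation recovers the distances on a subset that carries almost all the width (Lemma 7). Any array whose average gaps exceed those distances has $R(s)$ nearly as large as that width (Lemma 8). All omitted proofs are in Appendix A.

Step 2 involves $2^n$ lotteries, but a sample of them suffices.

**Proposition 2.** *For each $\varepsilon>0$, a variant of $f^\triangle$ computable in randomized time polynomial in $n$, $m$ and $1/\varepsilon$ satisfies Theorem 1.*

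### 4.2 Consequences for Standard Electorates

**Corollary 3 (Spherical; tight).**

*(a) For every spherical electorate and all $n\ge C\log^5m$, we have $G(f^\triangle)\ge\rho_\nu-\varepsilon$. Here $C$ depends only on $\varepsilon$ and the law of $v^{(1)}$. In particular, $G(f^\triangle)\ge\sqrt{2/\pi}-\varepsilon$ for every centered Gaussian $D$, with $C=C(\varepsilon)$.*

*(b) For every $\nu$ and $m\ge2$, there is a placement of the alternatives for which every rule has $\limsup_{n\to\infty}G\le\rho_\nu$.*

*Proof.* (a) A voter ranks $c$ between $a$ and $b$ exactly when the hyperplane $v^\perp$ separates $x_a-x_c$ from $x_b-x_c$. This has probability $\theta(c;a,b)/\pi$, so $D$ is $(\rho_\nu,1)$-spatial.

The vector $Z=n^{-1/2}\sum_iv_i$ is orthogonally invariant. Hence
$$\sqrt n\,\Gamma(f^*)=\mathbb E\max_a\langle Z,x_a\rangle=\frac{\mathbb E\|Z\|}{\mathbb E\|g\|}\,w=\frac{\mathbb E|Z^{(1)}|}{\mathbb E|g^{(1)}|}\,w .$$
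The last ratio tends to $1$ by the one-dimensional central limit theorem. Now apply Theorem 1.

(b) Place the alternatives on the first axis, with extreme points $\pm1$. A ballot reveals only the sign of $v_i^{(1)}$, which is independent of $|v_i^{(1)}|$. Every rule therefore has
$$G\le\rho_\nu\,\frac{\mathbb E\big|\sum_i\operatorname{sign}v_i^{(1)}\big|}{\mathbb E\big|\sum_iv_i^{(1)}\big|}\longrightarrow\rho_\nu .\qquad\square$$

Without rotational symmetry, betweenness frequencies give only distorted angles. A constant guarantee survives, although we have not optimized it.

To cover unequal means as well, define the *guarded* rule $f^{\triangle+}$. If some pairwise vote share differs from $\frac12$ by more than $\tau$, it elects an alternative whose smallest pairwise share is largest. Otherwise it follows $f^\triangle$.

**Corollary 4 (Log-concave).**

*(a) There is an absolute constant $C$ such that $G(f^\triangle)\ge1/1100$ for every balanced log-concave electorate and all $n\ge C\log^5m$.*

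*(b) For every fixed symmetric log-concave electorate, $\liminf_{n\to\infty}G(f^{\triangle+})\ge1/1100$. If the electorate is not balanced, the limit is $1$.*

The next result concerns the sphere model of [3]. The rule is not told which power mean will be used to judge it.

**Theorem 5 (Power means on the sphere).** *Let $p\in\mathbb R$, $\ell\ge2$ and $\ell>3-4p$. Let voters be uniform on the unit sphere of $\mathbb R^\ell$, with $u(a)=1-\|v-x_a\|/2$. There is $\gamma(p,\ell)>0$ such that*
$$\liminf_{n\to\infty}G_p(f^\triangle)\ge\gamma(p,\ell)$$
*for every $m$ and every placement of distinct alternatives on the sphere, whether fixed or drawn independently of the voters. For each $p$, one can take $\gamma(p,\ell)\to\sqrt{2/\pi}$ as $\ell\to\infty$.*

## 5 The Limits of Scoring Rules

Let $\mathbf s=(s_1,\dots,s_m)$ be nonincreasing and nonconstant. The PSR $f_{\mathbf s}$ elects an alternative with the highest total score. The vector may depend on $m$, but it is fixed as $n$ grows.

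**Theorem 6.** *For every $\varepsilon>0$ there is $m_0$ such that, for all $m\ge m_0$ and every score vector $\mathbf s$, some centered Gaussian $D$ has $\limsup_{n\to\infty}G(f_{\mathbf s})\le\varepsilon$.*

*Proof.* Fix a small $\delta>0$ and orthonormal vectors $z_0,z_1,\dots$. We use utilities $u(a)=\langle g,x_a\rangle$. The vector $Y_a=n^{-1/2}\sum_iu_i(a)$ then has the same law as $u$. Each placement below has diameter at least $1$, so $\sqrt n\,\Gamma(f^*)=w\ge1/\sqrt{2\pi}$. It suffices to show that $\limsup_n\mathbb EY_{f_{\mathbf s}}\le4\delta$. Shift $\mathbf s$ so that its entries sum to zero.

**Case 1: $\sum_{k\le j}(s_k+s_{m+1-k})\ne0$ for some $j<m$.** Place $a_k$ at $z_0+tz_k$ for $k\le j$, and at $tz_k$ for $k>j$. Expected scores are equal within each cluster, and they sum to zero overall. As $t\to0$, the expected total score of the first cluster tends to half the nonzero sum above. So for small $t$, one fixed cluster contains the winner with probability tending to $1$ as $n\to\infty$. The component of $Y$ shared by that cluster has mean zero. Hence $\limsup_n\mathbb EY_{f_{\mathbf s}}\le t\sqrt{2\log m}$, which is at most $\delta$ for small $t$.

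In the remaining cases, $s_{m+1-k}=-s_k$ for all $k$. Scale so that $s_1=1$. We use centrally symmetric placements, with one alternative at the origin if $m$ is odd. Opposite alternatives then receive opposite scores, and all expected scores vanish. Let $X$ be the Gaussian limit of the total scores divided by $\sqrt n$.

Each placement has *major* alternatives, which lie on one unit circle, and *decoys*, which satisfy $\mathbb E\max_{\text{decoys}}|Y_a|\le\delta$. By Cauchy–Schwarz,
$$\mathbb EY_{f_{\mathbf s}}\le\delta+\sqrt{2\Pr[\text{a major alternative wins}]}.$$
It is thus enough to bound the limiting probability by $3\delta^2$. Let $J=\lceil\sqrt m\rceil$. The constant $\alpha=\alpha(\delta)>0$ is fixed in Case 3.

**Case 2: $s_{J+1}\ge\alpha$.** The major alternatives are $\pm z_0$. The decoys are $\pm tz_j$ for $1\le j\le J$, with further pairs $\pm t^2z_j$ as needed. Take $t$ small after fixing $m$.

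Changing the sign of $\langle g,z_j\rangle$ swaps the members of pair $j$ and moves no other alternative. So different pairs have independent limiting scores. For $1\le j\le J$ and small $t$, the better member of pair $j$ is in the top $J+1$ positions with probability at least $\frac12$. Its limiting score therefore has variance at least $\alpha^2/2$. The variance for a major alternative is at most $1$. With independent standard normals $N_j$, the limiting probability is at most
$$\Pr\Big[|N_0|\ge\tfrac{\alpha}{\sqrt2}\max_{1\le j\le J}|N_j|\Big],$$
which tends to $0$ as $m\to\infty$.

**Case 3: $s_{J+1}<\alpha$.** The major alternatives form a regular polygon on the unit circle spanned by $z_1,z_2$. It has $m-2$ or $m-3$ vertices, whichever is even. The decoys are $\pm\delta z_3$ and possibly the origin. The alternatives $\pm\delta z_3$ occupy the first and last positions with probability at least some $q_\delta>0$ independent of $m$. So the limiting score $X_+$ of $\delta z_3$ has variance at least $q_\delta$.

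Write $X=\sum_{k<m}(s_k-s_{k+1})X^{(k)}$, where $X^{(k)}$ is the Gaussian limit of the centered top-$k$ counts. We bound $\mathbb E\max X_a^{(k)}$ over the vertices in two ways.

- If $k\le J$ or $k\ge m-J$, symmetry gives each vertex variance at most $J/(m-3)$. The expected maximum is at most $\sqrt{2J\log m/(m-3)}$.
- For any $k$, the set of $g$ that put a given vertex in the top $k$ is a Boolean combination of a bounded number of half-spaces in $\mathbb R^3$. Indeed, a bound on its rank among the vertices defines a wedge, and there are at most three decoys. These sets have bounded VC dimension. Dudley's entropy bound [13] then bounds the expected maximum by an absolute constant $C_0$.

The weights $s_k-s_{k+1}$ sum to $2$, and those with $J<k<m-J$ sum to $2s_{J+1}$. Thus $M=\max_{\text{vertices}}X_a$, which is nonnegative, satisfies
$$\mathbb EM\le2C_0\alpha+2\sqrt{2J\log m/(m-3)} .$$
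With $t=\delta^2\sqrt{q_\delta}$, the limiting probability is at most
$$\Pr[M\ge|X_+|]\le\mathbb EM/t+\Pr[|X_+|\le t]\le\mathbb EM/t+\delta^2.$$
For $\alpha=\delta^2t/(2C_0)$ and large $m$, this is at most $3\delta^2$. $\square$

## 6 Discussion

In balanced Gaussian electorates with enough voters, rankings retain about four fifths of the gain from full cardinal information, whatever the correlations among the alternatives. One rule extracts this amount without a prior. Fixed scoring rules cannot, because a step down the ballot may separate two near-clones or two very different alternatives, and they score both steps alike.

Our optimality statement concerns the worst case over geometries. It does not identify the best rule for a particular prior, and it leaves open the suggestion in [3] that Borda is the best score vector on the cube. Three further questions arise.

*Nearly Balanced Electorates.* Corollary 4(b) treats unequal means that are fixed as $n$ grows. What is the best uniform guarantee when the means differ on the scale $n^{-1/2}$?

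*The Log-Concave Constant.* Most of the loss in Corollary 4 comes from the factor $\kappa^4$. The true constant may be much larger than $1/1100$.

*Few Voters.* We do not know whether the required number of voters must grow with $m$ at all.

## A Deferred Proofs

We use the following standard facts. Here the $\zeta_i$ are independent uniform signs.

- **Sudakov–Fernique [7].** If $X,Y$ are centered Gaussian vectors with $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max X\le\mathbb E\max Y$.
- **Gaussian maxima.** The maximum of $m$ centered Gaussians of variance at most $1$ has mean at most $\sqrt{2\log m}$.
- **Contraction [13, §4.2].** Applying a $1$-Lipschitz function to every entry of $s$ does not increase $R(s)$.
- **Khintchine [19].** $\mathbb E|\sum_i\zeta_it_i|\ge(\sum_it_i^2/2)^{1/2}$.
- **Lower tails [14].** For i.i.d. $Z_i\ge0$, $\Pr[\frac1n\sum_iZ_i\le\mathbb EZ_1-t]\le\exp(-nt^2/(2\mathbb EZ_1^2))$.

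### A.1 Recovering the Geometry

In Sections A.1–A.3, scale the utilities and the points so that $\max d(a,b)=1$. Fix $0<\varepsilon\le1/20$ and put
$$\eta=\frac{\varepsilon}{3\kappa^2\sqrt{\log m}},\qquad\lambda=d(e_0).$$

**Lemma 7.** *Assume A3. Suppose that $\pi|\hat\beta-\beta|\le\tau$ for all triples, and that $\tau\le\varepsilon\eta^2/(48\kappa^3)$. Then:*

*(a) $\lambda\hat d(e)\le\kappa^2d(e)$ for every pair $e$.*

*(b) There is a set $S\supseteq e_0$ with $w(S)\ge w-\varepsilon$ such that every pair $e\subseteq S$ has $d(e)\ge\eta$ and $\lambda\hat d(e)\ge(1-\varepsilon)\kappa^{-2}d(e)$.*

*Proof.* Apply A3 to the smaller of $\theta$ and $\pi-\theta$. Concavity of the sine gives $\sin\pi\beta\le\kappa_1\sin\theta$. Exchanging the roles of $\theta$ and $\pi\beta$ gives $\sin\theta\le\kappa_2\sin\pi\beta$. Thus
$$\kappa_2^{-1}\sin\theta-\tau\le\sin\pi\hat\beta\le\kappa_1\sin\theta+\tau. \tag{2}$$

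For a collinear triple, the numerator of $r$ is zero. For any other triple, (2) and the law of sines give $r(e,e')\le\kappa\,d(e)/d(e')$. This proves (a).

Now suppose the triangle spanned by $e$ and $e'$ has doubled area at least $\eta^2/(6\kappa^2)$. Its sides are at most $1$, so each of its sines is at least this quantity. By (2),
$$r(e,e')\ge\frac{1-\varepsilon/4}{1+\varepsilon/4}\cdot\frac{d(e)}{\kappa\,d(e')}\ge\Big(1-\frac\varepsilon2\Big)\frac{d(e)}{\kappa\,d(e')} . \tag{3}$$

**The base is long.** A diametral pair subtends an angle of at least $\pi/3$ at every other point. By the choice of $e_0$, every $c\notin e_0$ has
$$\pi\beta(c;a_0,b_0)\ge\frac{\pi}{3\kappa}-2\tau\ge\frac1\kappa .$$
Hence $\theta(c;a_0,b_0)\ge\kappa^{-2}$. Note that $\sin(\kappa^{-2})\ge2/(3\kappa^2)$.

If the angle at $c$ is obtuse, then $d(c,a_0)\le\lambda$. Otherwise the law of sines gives $d(c,a_0)\le\frac32\kappa^2\lambda$. Since the diameter is $1$, we get $\lambda\ge1/(3\kappa^2)\ge\eta$.

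**Points near the base line can be discarded.** Let $h(c)$ be the distance from $x_c$ to the line through the base. Suppose $x_c$ projects beyond an endpoint of the base. The exterior angle at that endpoint then lies between $\theta(c;a_0,b_0)$ and $\pi/2$. So in every case, $x_c$ is within $\frac32\kappa^2h(c)$ of the base segment.

Let $S$ be a maximal $\eta$-separated subset of $e_0\cup\{c:h(c)\ge\eta\}$ that contains $e_0$. Every point is within $\frac32\kappa^2\eta$ of the convex hull of $S$. Therefore
$$w\le w(S)+\tfrac32\kappa^2\eta\sqrt{2\log m}\le w(S)+\varepsilon .$$

**Two triangles reach every pair in $S$.** For $e=e_0$ we have $\hat d(e)\ge1$. Otherwise write $e=\{a,b\}$ with $a\notin e_0$. The triangle $a\,a_0\,b_0$ has doubled area at least $\lambda\eta$. If $b\in e_0$, one application of (3) suffices.

If $b\notin e_0$, let $P=x_{a_0}-x_a$ and $Q=x_{b_0}-x_a$, and let $z$ be the unit vector along $x_b-x_a$. Write $|P\wedge Q|$ for the area of the parallelogram on $P$ and $Q$. The sine of the angle between lines satisfies the triangle inequality, and $\|P\|,\|Q\|\le1$. So
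$$\lambda\eta\le|P\wedge Q|\le|P\wedge z|+|Q\wedge z| .$$
Hence for some $c\in e_0$, the triangle $abc$ has doubled area at least $\lambda\eta^2/2\ge\eta^2/(6\kappa^2)$. Apply (3) to $r(e,\{a,c\})$ and to $r(\{a,c\},e_0)$, and multiply. $\square$

### A.2 From Average Gaps to Width

The next proof adapts Chatterjee's interpolation proof of the Sudakov–Fernique inequality [7] to random signs.

**Lemma 8.** *Let $S\subseteq A$ be nonempty, with $\eta\le d(a,b)\le1$ for distinct $a,b\in S$, and let $\sqrt n\ge32\log^2m/(\varepsilon^3\eta)$. If $\frac1n\sum_i|s_i(a)-s_i(b)|\ge d(a,b)$ for all $a,b\in S$, then*
$$R(s)\ge(1-\varepsilon)^2w(S)-\varepsilon .$$

*Proof.* Discarding the alternatives outside $S$ does not increase $R$. Adding a constant to a voter's scores does not change $R$. So assume that some fixed member of $S$ has score $0$ for every voter. We may also assume $R(s)\le w(S)\le\sqrt{2\log m}$, since otherwise we are done.

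**Clipping.** For each $a$ we have $R(s)\ge\frac12\mathbb E|n^{-1/2}\sum_i\zeta_is_i(a)|$. Khintchine's inequality gives $\frac1n\sum_is_i(a)^2\le16\log m$.

Clip every entry to $[-B,B]$, where $B=8\log m/(\varepsilon\eta)$. By contraction, $R$ does not increase. An entry $t$ moves by at most $t^2/(4B)$, so each average gap falls by at most $\varepsilon\eta$. Keeping the name $s$ for the clipped array, we have
$$\frac1n\sum_i(s_i(a)-s_i(b))^2\ge(1-\varepsilon)^2d(a,b)^2. \tag{4}$$

**Smoothing.** Let $k=\log m/\varepsilon$ and $F(z)=k^{-1}\log\sum_{a\in S}e^{kz_a}$. Then $\max z\le F(z)\le\max z+\varepsilon$. With $P_a=e^{kz_a}/\sum_be^{kz_b}$, the Hessian form of $F$ at $z$ is
$$Q_z(y)=\frac k2\sum_{a,b}P_aP_b(y_a-y_b)^2 .$$
If $\|z-z'\|_\infty\le2B/\sqrt n$, each $P_a$ changes by a factor of at most $e^{4kB/\sqrt n}$. Hence
$$Q_{z'}\ge e^{-8kB/\sqrt n}Q_z\ge e^{-2\varepsilon}Q_z\ge(1-\varepsilon)^2Q_z. \tag{5}$$

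**Interpolation.** Let $X=n^{-1/2}\sum_i\zeta_is_i$ and $Y_a=(1-\varepsilon)^2\langle g,x_a\rangle$ be independent. For $0<t<1$, put $Z=\sqrt t\,X+\sqrt{1-t}\,Y$ and
$$I=\frac k2\,\mathbb E\sum_{a,b}P_a(Z)P_b(Z)\,d(a,b)^2 .$$
Gaussian integration by parts gives
$$\mathbb E\langle\nabla F(Z),Y\rangle=\sqrt{1-t}\,(1-\varepsilon)^4I .$$

For the signs, condition on everything except $\zeta_i$. The conditional mean of $\zeta_i\langle\nabla F(Z),s_i\rangle$ equals $\sqrt{t/n}$ times the average of $Q_{z'}(s_i)$ over the segment joining the two possible values of $Z$. Every point of this segment is within $2B/\sqrt n$ of both endpoints. By (5) and then (4),
$$\mathbb E\langle\nabla F(Z),X\rangle\ge\sqrt t\,(1-\varepsilon)^2\frac1n\sum_i\mathbb EQ_Z(s_i)\ge\sqrt t\,(1-\varepsilon)^4I .$$
It follows that
$$\frac{d}{dt}\mathbb EF(Z)=\frac{\mathbb E\langle\nabla F(Z),X\rangle}{2\sqrt t}-\frac{\mathbb E\langle\nabla F(Z),Y\rangle}{2\sqrt{1-t}}\ge0 .$$
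Therefore $R(s)+\varepsilon\ge\mathbb EF(X)\ge\mathbb EF(Y)\ge(1-\varepsilon)^2w(S)$. $\square$

### A.3 The Main Guarantee

*Proof of Theorem 1.* Put $y_i(a)=\xi_i\,(u_i(a)-u_i(a_1))$. By A1, the sign vector $\xi$ is uniform and independent of $y$. The vector $y_i$ induces the ballot $\sigma_i^\circ$, so $q$ is a function of $y$. All utility differences have mean zero, and hence
$$\sqrt n\,\Gamma(f^\triangle)=\mathbb E\,H(q,y). \tag{6}$$
There are no ties, so some positive multiple of $y$ lies in $K$. By (1), $H(q,y)\ge0$ almost surely. This proves the last claim of the theorem.

Let $E$ be the event that $\pi|\hat\beta-\beta|\le\tau$ for all triples and that
$$\frac1n\sum_i|y_i(a)-y_i(b)|\ge(1-\varepsilon)\rho\,d(a,b)\quad\text{for all }a\ne b.$$
Hoeffding's inequality, the lower tail bound and A2 give
$$\Pr[E^c]\le m^3e^{-2n^{1/3}/\pi^2}+m^2e^{-n\varepsilon^2\rho^2/2}.$$
Take $C=C(\rho,\kappa,\varepsilon)$ large. For $n\ge C\log^5m$, this probability is at most $\varepsilon$, and the size conditions of Lemmas 7 and 8 hold.

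On $E$, Lemma 7(a) shows that $\kappa^2y/((1-\varepsilon)\rho\lambda)$ lies in $K$. Lemma 7(b) and Lemma 8, applied to a multiple of $s$, show that every $s\in K$ has
$$R(s)\ge\frac{1-\varepsilon}{\kappa^2\lambda}\big((1-\varepsilon)^2w-2\varepsilon\big).$$
Combining these two facts with (1), the unknown scale $\lambda$ cancels:
$$H(q,y)\ge(1-\varepsilon)^2\frac{\rho}{\kappa^4}\big((1-\varepsilon)^2w-2\varepsilon\big)\quad\text{on }E.$$
Since the diameter is $1$, we have $w\ge1/\sqrt{2\pi}$. Equation (6) now gives $\sqrt n\,\Gamma(f^\triangle)\ge(1-11\varepsilon)\rho\kappa^{-4}w$. Rescaling $\varepsilon$ completes the proof. $\square$

*Proof of Proposition 2.* We use Schechtman's sampling argument [18]. Draw a uniform index $j^*\le N$ and a uniform sign $\iota$. Set $\zeta^{j^*}=\iota\xi$, and draw the other $\zeta^j$ independently and uniformly. Solve Step 2 with the average taken over the $2N$ listed vectors $\pm\zeta^j$. Use the lottery with index $(j^*,\iota)$.

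The list is i.i.d. uniform and independent of $(j^*,\iota,y)$. So (6) holds with the sampled payoff, and (1) holds with $R$ replaced by
$$R_N(s)=\frac1N\sum_j\frac1{2\sqrt n}\operatorname{range}\Big(\sum_i\zeta_i^js_i\Big)\ge0,$$
where the range of a vector is its largest entry minus its smallest.

The function $R$ is a norm on arrays modulo a constant for each voter, a space of dimension less than $nm$. Jensen's inequality gives $R(s)\ge\operatorname{range}(s_i)/(2\sqrt n)$ for each $i$. Each of the $N$ terms averaged in $R_N(s)$ therefore lies in $[0,nR(s)]$, and it has mean $R(s)$.

Take an $\varepsilon$-net of the unit sphere of $R$ with at most $(3/\varepsilon)^{nm}$ points. For a suitable $N=O(n^3m\varepsilon^{-2}\log(1/\varepsilon))$, Hoeffding's inequality gives $|R_N-1|\le\varepsilon$ on the net with probability at least $1-\varepsilon$. Since $R_N$ is a seminorm, this implies first $R_N\le2R$ and then $R_N\ge(1-3\varepsilon)R$ everywhere. The proof of Theorem 1 thus loses only a factor $1-O(\varepsilon)$.

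Dualizing the inner minimization gives one linear program of polynomial size. Rounding each $\hat d(e)$ down to a rational within $2^{-n}$ preserves Lemma 7(a), and it costs another factor $1-\varepsilon$ in Lemma 7(b). $\square$

### A.4 Log-Concave Electorates

*Proof of Corollary 4.* (a) Choose points with $d(a,b)^2=\mathbb E\Delta_{ab}^2$. The variable $|\Delta_{ab}|$ has a log-concave density on $[0,\infty)$, so $\mathbb E\Delta_{ab}^2\le2(\mathbb E|\Delta_{ab}|)^2$ [12]. Thus A2 holds with $\rho=1/\sqrt2$.

**Angles.** For a collinear triple, $\beta=\theta/\pi\in\{0,1\}$. For any other triple, the three differences are the inner products of the sides with a random vector in the plane of the triangle. This vector has identity covariance and an even log-concave density $\phi$. For a unit vector $z$, define
$$\varrho_j(z)=\Big(\frac j{\phi(0)}\int_0^\infty\phi(tz)\,t^{j-1}dt\Big)^{1/j}.$$
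By Ball's theorem, $\varrho_j$ is the radial function of a symmetric convex body. These functions satisfy $\varrho_2\le\varrho_4\le(24^{1/4}/\sqrt2)\,\varrho_2$ [5, §2.5].

Integration in polar coordinates shows that the uniform distribution on the body of $\varrho_4$ has covariance proportional to the identity. Each of its marginals has an even concave density on some interval $[-h,h]$, and hence variance between $h^2/6$ and $h^2/3$. Its circumradius is therefore at most $\sqrt2$ times its inradius. So $\varrho_2^2$ varies by a factor of at most $2\sqrt6$.

The direction of the random vector has density proportional to $\varrho_2^2$. A betweenness event is a double wedge of total angle $2\theta$. Hence A3 holds with $\kappa=2\sqrt6$, for which $\kappa^4=576$.

**The oracle.** With $y$ as in (6), we have $\sqrt n\,\Gamma(f^*)=\mathbb ER(y)$. Replace the signs by standard Gaussians, using Jensen's inequality, and then apply Sudakov–Fernique conditionally on $y$. This gives
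$$\sqrt n\,\Gamma(f^*)\le\sqrt{\pi/2}\;w\;\mathbb E\max_{a\ne b}T_{ab}^{1/2},\qquad T_{ab}=\frac1n\sum_i\frac{(y_i(a)-y_i(b))^2}{d(a,b)^2}.$$
By Borell's lemma [5, §2.4], each summand has $L^j$ norm $O(j^2)$. The Marcinkiewicz–Zygmund inequality gives $\|T_{ab}-1\|_j=O(j^{5/2}/\sqrt n)$ for $j\ge2$. Taking $j=3\log m$ shows that $\mathbb E\max_{a\ne b}T_{ab}\le1+\varepsilon$ for $n\ge C(\varepsilon)\log^5m$.

Theorem 1 now gives $G(f^\triangle)\ge(1-2\varepsilon)/(576\sqrt\pi)$. This exceeds $1/1100$ for $\varepsilon=1/100$.

(b) In the balanced case, the guard is triggered with probability tending to zero. By Cauchy–Schwarz, it changes the gain by $o(n^{-1/2})$.

In the unbalanced case, symmetry and unimodality show that $\Pr[\Delta_{ab}>0]-\frac12$ has the sign of $\mathbb E\Delta_{ab}$. With probability tending to $1$, the guard is triggered and elects an alternative of highest mean utility. The gains of the rule and of the oracle then have the same positive limit. $\square$

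### A.5 Power Means on the Sphere

On the sphere, a utility does not simply change sign when the ballot is reversed. The following lemma lets us ignore the part that is unchanged.

**Lemma 9.** *In the setting of Theorem 5 with a fixed placement, the average lottery $\bar q_n=\mathbb E_\zeta q_\zeta$ converges almost surely to a deterministic lottery.*

*Proof.* Let $P$ be the law of $\sigma_1^\circ$. Consider maps $t$ from the support of $P$ to $\mathbb R^A$ whose $a_1$ coordinate is zero. Call $t$ *admissible* if each $t(\sigma)$ is nonincreasing along $\sigma$ and $\mathbb E_P|t_a-t_b|\ge\|x_a-x_b\|$ for all pairs. Let $\Phi(t)$ be the expected maximum of a centered Gaussian vector with covariance $\mathbb E_P\,tt^\top$. The admissible set is closed and nonempty, and $\Phi$ is continuous and coercive. Fix an admissible minimizer $t^*$.

Work on the almost sure event that the empirical law of $\sigma^\circ$ tends to $P$. No three points of a sphere are collinear, so $\lambda\hat d(a,b)\to\|x_a-x_b\|$ for every pair, where $\lambda=\|x_{a_0}-x_{b_0}\|$. Replace $K$ by $\lambda K$, which does not change the optimal families $q$. Let $V_n$ be the resulting value.

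Identify a map $t$ with the array $s_i=t(\sigma_i^\circ)$. By the central limit theorem, $R(t)\to\Phi(t)$ uniformly on bounded sets. There are numbers $c_n\to1$ for which $c_nt^*$ is feasible, so $\limsup V_n\le\Phi(t^*)$.

Averaging over voters with equal ballots does not increase the convex function $R$. So $V_n=R(t_n)$ for some feasible map $t_n$. These maps are bounded by Khintchine's inequality, and their limit points are admissible. Hence $V_n\to\Phi(t^*)$.

It follows that $H(q,t^*)\ge V_n/c_n=R(t^*)-o(1)$. In other words, the expected shortfall of the chosen coordinate of $n^{-1/2}\sum_i\zeta_it^*(\sigma_i^\circ)$ from the largest coordinate tends to zero. The Gaussian limit of this vector has no ties almost surely, because $t^*$ is admissible. So $\bar q_n$ tends to the law of the maximizing coordinate of that limit. $\square$

*Proof of Theorem 5.* First fix the placement. Let $\psi_p(u)=(u^p-1)/p$, with $\psi_0=\log$. Then $\psi_p(u(a))=\varphi(\langle v,x_a\rangle)$, where
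$$\varphi(t)=\psi_p\Big(1-\sqrt{(1-t)/2}\Big).$$
The variable $T=\langle v,x_a\rangle$ has density proportional to $(1-t^2)^{(\ell-3)/2}$. The derivative $\varphi'$ is of order $(1+t)^{p-1}$ near $-1$ and of order $(1-t)^{-1/2}$ near $1$. The condition $\ell>3-4p$ therefore makes both $\mathbb E\varphi(T)^2$ and $\mathbb E[\varphi'(T)^2(1-T^2)]$ finite.

**Linearization.** We linearize as in [3]. Put $\mu=\mathbb E\varphi(T)$ and
$$Y_a=n^{-1/2}\sum_i\big(\varphi(\langle v_i,x_a\rangle)-\mu\big).$$
The welfare of $a$ is $\psi_p^{-1}(\mu+Y_a/\sqrt n)$, which lies in $(0,1]$. By Taylor's theorem and boundedness, it equals $c_0+c_1Y_a/\sqrt n+O(Y_a^2/n)$, where $c_1>0$ and all constants depend only on $p$ and $\ell$. Thus every rule, and also the oracle, satisfies
$$\sqrt n\,\Gamma_p(f)=c_1\mathbb EY_f+O(m/\sqrt n). \tag{7}$$

**The oracle.** Split $\varphi(t)$ into $\varphi'(0)t$ and a remainder. Differentiate the remainder along a shortest arc from $x_a$ to $x_b$. This arc has length at most $\frac\pi2\|x_a-x_b\|$. If $x'$ is a unit tangent at $x$, then $\mathbb E[\langle v,x'\rangle^2\mid\langle v,x\rangle=t]=(1-t^2)/(\ell-1)$. Minkowski's inequality gives $\|Y_a-Y_b\|_2\le M\|x_a-x_b\|$, where
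$$M=\frac{\varphi'(0)}{\sqrt\ell}+\frac\pi2\left(\frac{\mathbb E[(\varphi'(T)-\varphi'(0))^2(1-T^2)]}{\ell-1}\right)^{1/2}.$$
By the central limit theorem and Sudakov–Fernique, $\limsup_n\mathbb E\max_aY_a\le Mw$.

**The odd part.** Write $\varphi=\varphi_o+\varphi_e$ as the sum of its odd and even parts. The derivative $\varphi_o'$ is bounded below by a positive constant on $(-1,1)$, because $\varphi'$ is positive throughout and bounded away from zero on $[0,1)$. So the utilities $\varphi_o(\langle v,x_a\rangle)$ induce the actual ballots, and they satisfy A1.

Let $U$ be the length of the projection of $v$ onto a plane through the origin containing $x_a$ and $x_b$. The direction of this projection is uniform and independent of $U$. The mean absolute gap of the odd utilities is therefore at least $L\|x_a-x_b\|$, where
$$L=\sup_{0<h\le1}\ \frac2\pi\,\mathbb E[U\mathbf 1_{U\le h}]\,\inf_{|t|<h}\varphi_o'(t)>0 .$$
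Taking odd parts does not increase $L^2$ norms. So these utilities are $(L/M,1)$-spatial with respect to the points $Mx_a$. By Theorem 1, they contribute at least $(L-o(1))w$ to $\mathbb EY_{f^\triangle}$.

**The even part.** The variables
$$N_a=n^{-1/2}\sum_i\big(\varphi_e(\langle v_i,x_a\rangle)-\mu\big)$$
have mean zero and bounded variance. Both they and $q$ depend only on the vectors $\xi_iv_i$, which are independent of $\xi$. Their contribution is thus $\sum_a\mathbb E[\bar q_n(a)N_a]$. This tends to zero by Lemma 9 and Cauchy–Schwarz.

By (7), we conclude that $\liminf_nG_p(f^\triangle)\ge L/M$. The quantities in (7) are $O(m)$ uniformly in the placement, so Fatou's lemma extends the bound to random placements.

**Large dimension.** Fix $p$ and let $\ell\to\infty$. The density of $T$ decays exponentially in $\ell$ outside any neighbourhood of $0$. Together with integrability at one fixed dimension, this shows that the expectation in $M$ tends to zero. Hence $\sqrt\ell\,M\to\varphi'(0)$.

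For each fixed $h>0$, we have $\sqrt\ell\,\mathbb E[U\mathbf 1_{U\le h}]\to\sqrt{\pi/2}$. Letting $h\to0$ gives $\liminf\sqrt\ell\,L\ge\sqrt{2/\pi}\,\varphi'(0)$. The theorem follows with $\gamma(p,\ell)=\min\{L/M,\sqrt{2/\pi}\}$. $\square$
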